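# Classification of Multi-Population Mean-Field Games by Social Welfare Optimization and Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which couplings make a mean-field game in function spaces solvable regardless of who the agents are. Several populations of convex agents pay prices that depend, at each time, on the current population means. We prove that approximate equilibria always exist if and only if each strongly connected group of populations is either monotone after weighting or governed by a social welfare function. The welfare weights may be negative, provided that the negatively weighted populations interact monotonically. In these cases the number of queries needed to reach an approximate equilibrium is independent of the dimension. For every other coupling, there are smooth strongly convex agents for which large games have no $\epsilon$-Nash equilibrium at a fixed $\epsilon$, and $d$-dimensional versions require $e^{\Omega(d)}$ queries. The main step is the construction of a smooth min-max problem on Hilbert space with no approximate stationary point. As an application, we find the exact dispersion of discount rates that a price-coupled game can tolerate.

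## 1 Introduction

In a mean-field game, each agent responds to an aggregate of the population [1], [2]. Two structural hypotheses recur in the theory: the coupling is monotone, or it derives from a potential. They underlie many existence results and most convergence proofs that do not assume weak coupling; see [3], [4] for surveys.

Li, Zhang and Zhao [5] isolated the second mechanism. They placed the states in a Hilbert space, kept the agents abstract, and let them interact through a price $F(\bar x)$. When $F$ is a gradient, they related the equilibria to a social welfare problem with a virtual agent, and used this relation to study existence, uniqueness and computation. Since their formulation separates the coupling from the agents, it raises a converse question: which couplings work for *all* agents? The question is richest with several populations. If two groups merely discount the future at different rates, even the price $F(\bar x)=\bar x$ loses both its potential and its monotonicity.

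The known negative results do not answer it. Mean-field games are PPAD-complete when the coupling is part of the input [6], which says nothing about a given coupling. Lipschitz maps of noncompact convex sets may lack approximate fixed points [7], and fixed points can be exponentially hard to find [8], [9]. Those constructions choose the map freely, whereas a population contributes only a convex cost in its own variables. Ernst and Théra [10] proved that a linear variational inequality in Hilbert space is solvable on all bounded closed convex sets exactly when its operator is pseudo-monotone. Their result concerns exact solutions and one block of variables. Finally, Bernasconi and Castiglioni [11] proved that min-max optimization with product constraints is PPAD-hard. A query lower bound exponential in $1/\epsilon$ or the dimension followed in [12].

This paper answers the question for all continuously differentiable Lipschitz couplings that act pointwise in time, the structure singled out in [5]. The contributions are as follows.

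- First, we give a necessary and sufficient condition on the coupling for approximate equilibria to exist for all convex populations (Theorem 1). For one population, the gradient hypothesis of [5] is necessary unless the coupling is monotone. Sufficiency uses standard methods; necessity is the new part.
- Second, we construct a smooth min-max problem on bounded convex sets that has no approximate stationary point (Theorem 2). This gives an exponential query lower bound for min-max optimization at constant Euclidean accuracy (Corollary 2).
- Third, we show that the same condition separates dimension-free polynomial query complexity from exponential query complexity (Theorems 1 and 3).
- Fourth, we obtain a sharp threshold for heterogeneous discount rates (Proposition 2).

Section 2 formulates the game. Section 3 states the classification and proves sufficiency, and Section 4 proves necessity. Section 5 treats finite games and computation. Section 6 contains two case studies.

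## 2 Mean-Field Games in Function Spaces

### 2.1 The Mean-Field Game

There are $k$ populations. The mean state of population $i$ lies in $\mathcal X_i=L^2([0,T];\mathbb R^{n_i})$. Inner products are written $x\cdot y$. Population $i$ chooses a control $u_i\in\mathcal U_i$, incurs the cost $V_i(u_i)$, and produces the mean state
$$x_i=b_i+B_iu_i .$$

**Assumption 1.** The set $\mathcal U_i$ is a nonempty bounded closed convex subset of a Hilbert space. The cost $V_i:\mathcal U_i\to\mathbb R$ is convex and lower semicontinuous, and $B_i$ is a bounded linear map.

The populations are *$R$-bounded* if $\|b_i\|$, $\|B_i\|$ and the norms of all controls are at most $R$.

**Assumption 2.** The price for population $i$ is $F_i(x)(t)=f_i(t,x(t))$, where $x=(x_1,\dots,x_k)$. The map $f=(f_1,\dots,f_k)$ is continuous, and its Jacobian $D_zf(t,z)$ is bounded and continuous in $(t,z)$.

Each population takes its price as given. Its regret is
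$$\mathcal R_i(u)=\sup_{\tilde u_i\in\mathcal U_i}\big\{V_i(u_i)-V_i(\tilde u_i)+F_i(x)\cdot B_i(u_i-\tilde u_i)\big\}.$$

**Definition 1.** A profile $u$ is an *$\epsilon$-equilibrium* if $\mathcal R_i(u)\le\epsilon$ for all $i$. The coupling $f$ is *solvable* if an $\epsilon$-equilibrium exists for every $\epsilon>0$ and all populations satisfying Assumption 1.

**Remark 1.** A population may consist of $N$ different agents of the above form. Stack their controls, and average their squared norms, costs and states. This preserves $R$-boundedness, and $\mathcal R_i$ becomes the average regret. For affine dynamics with noise, $x_i$ is the expected mean. With $k=1$ and $\epsilon=0$, Definition 1 gives the mean-field equations of [5].

For computation, a coordinator knows everything except the costs $V_i$. In one *query* it sends a population a proper convex lower semicontinuous tariff on $\mathcal U_i$. It receives a minimizer of $V_i$ plus the tariff, together with its cost. This includes price broadcasts and the proximal steps of ADMM.

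### 2.2 Examples

*Heterogeneous discounting.* Population $i$ has share $\mu_i>0$, with $\sum_i\mu_i=1$, and discount rate $\rho_i$. States are scalar, and all populations face the price $h(\bar x(t))$, where $\bar x=\sum_j\mu_jx_j$. For some $\sigma\ge0$, the cost is
$$V_i(u_i)+\int_0^Te^{-\rho_it}\Big(\frac\sigma2x_i(t)^2+h(\bar x(t))\,x_i(t)\Big)dt. \tag{1}$$

*Pursuit and herding.* Two scalar populations have the prices
$$f_1=a_{11}z_1+a_{12}z_2,\qquad f_2=a_{21}z_1+a_{22}z_2. \tag{2}$$
If $a_{12}a_{21}<0$, one population pursues and the other evades. If $a_{ii}<0$, the members of population $i$ gain from moving together.

### 2.3 Objective of this Paper

We seek a criterion for solvability that involves $f$ alone. We first give two structures that are sufficient. We then show that any coupling lacking them can reproduce one fixed min-max problem that has no approximate solution.

## 3 Characterizing the Solvable Couplings

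Let $\mathcal J$ be the set of all Jacobians $A=D_zf(t,z)$, with blocks $A_{ij}$. Draw an edge from $i$ to $j$ if $A_{ij}\ne0$ for some $A\in\mathcal J$. A *component* is a strongly connected component of this graph.

**Definition 2.** A component $S$ has *type (M)* if there are weights $c_i>0$ such that
$$\sum_{i,j\in S}c_i\,\xi_i^TA_{ij}\xi_j\ge0\qquad\text{for all }A\in\mathcal J\text{ and all }\xi. \tag{3}$$
It has *type (W)* if there are weights $c_i\ne0$ such that
$$c_iA_{ij}=c_jA_{ji}^T\qquad\text{for all }A\in\mathcal J\text{ and }i,j\in S, \tag{4}$$
and, with $S^-=\{i\in S:c_i<0\}$,
$$\sum_{i,j\in S^-}|c_i|\,\xi_i^TA_{ij}\xi_j\ge0\qquad\text{for all }A\in\mathcal J\text{ and all }\xi. \tag{5}$$

Type (M) is monotonicity with the weights of Rosen [13]. Type (W) is a connection to social welfare. Indeed, fix the populations outside $S$. By (4) and the Poincaré lemma, there is a functional $\psi(u)$ with $\nabla_i\psi=c_iB_i^*F_i(x)$ for $i\in S$. Split $u=(u_+,u_-)$ according to the signs of the weights. By (5), $\psi$ is concave in $u_-$. The associated welfare problem is
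$$\min_{u_+}\ \max_{u_-}\ \Big\{\sum_{i\in S}c_iV_i(u_i)+\psi(u)\Big\}. \tag{6}$$
If $S^-$ is empty, this is a weighted form of the problem in [5]. Otherwise the populations in $S^-$ become part of the virtual agent.

**Theorem 1.** *Under Assumption 2, the following are equivalent.*

*(i) Every component has type (M) or type (W).*

*(ii) The coupling $f$ is solvable.*

*(iii) For every $R$, some protocol finds an $\epsilon$-equilibrium for all $R$-bounded populations with a number of queries that is polynomial in $1/\epsilon$. The polynomial depends only on $f$ and $R$.*

*If (i) fails, there are $\epsilon_0>0$ and populations with smooth strongly convex costs and uniformly bounded trajectories that have no $\epsilon_0$-equilibrium.*

We begin with sufficiency. The treatment of (6) is the usual one for nonconvex-concave problems; see [14].

**Proposition 1.** *Condition (i) implies (iii), and hence (ii).*

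**Proof.** Order the components so that the prices in each depend only on itself and on earlier ones. It suffices to solve one component $S$ with the earlier ones fixed. Put $V=\sum_{i\in S}|c_i|V_i$ and $g(u)=(|c_i|B_i^*F_i(x))_{i\in S}$. Let $L\ge1$ be a Lipschitz constant of $g$. Implied constants depend only on $f$ and $R$, and $\epsilon$ is small.

Given $u$, a vector $\hat g$ and a step $\tau$, one query per population yields the minimizer $u'$ of $V(\tilde u)+\hat g\cdot\tilde u+\|\tilde u-u\|^2/(2\tau)$. For all feasible $\tilde u$,
$$V(u')-V(\tilde u)+\hat g\cdot(u'-\tilde u)\le(u-u')\cdot(u'-\tilde u)/\tau. \tag{7}$$
Thus the regrets at $u'$ are $O(\|u'-u\|/\tau+\|g(u')-\hat g\|)$.

For type (M), $g$ is monotone. Take $\hat g=g(u)+\epsilon u$ and $\tau=\epsilon/(L+\epsilon)^2$. Proximal maps are nonexpansive, so $u\mapsto u'$ contracts by the factor $(1-\epsilon^2/(L+\epsilon)^2)^{1/2}$. After $O(\epsilon^{-2}\log(1/\epsilon))$ steps the regrets are $O(\epsilon)$.

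For type (W), write $V=V_++V_-$ and define
$$\Psi(u_+)=\max_{u_-}\Big\{\psi(u_+,u_-)-V_-(u_-)-\frac\epsilon2\|u_-\|^2\Big\}.$$
The maximizer $u_-^*$ is $(L/\epsilon)$-Lipschitz in $u_+$. Hence $\nabla\Psi=\nabla_+\psi(u_+,u_-^*)$, and this gradient is Lipschitz with constant $L'=L+L^2/\epsilon$. The preceding iteration computes $u_-^*$ within $\epsilon^4$ in polynomially many steps.

Apply (7) to $u_+$, with $\tau=1/L'$ and the resulting estimate of $\nabla\Psi$. After one step, $V_++\Psi$ is within $O(L')$ of its infimum. Each further step lowers it by at least $\frac{L'}2\|u_+'-u_+\|^2-O(\epsilon^4)$. Within $O(\epsilon^{-4})$ steps we therefore reach $L'\|u_+'-u_+\|\le\epsilon$. One more run of the inner iteration at $u_+'$ gives a profile with regrets $O(\epsilon)$. ∎

## 4 Necessity of the Connection to Social Welfare

### 4.1 A Min-Max Problem without Approximate Solutions

Let $H=L^2[0,1]$, and identify $\mathbb R$ with the constant functions. In this section each variable is a finite tuple of coordinates in $H$ or $\mathbb R$. Each constraint set $C$ is closed, convex and bounded in the supremum norm. For $u\in C$, define
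$$\operatorname{gap}_C(u,g)=\sup_{\tilde u\in C}g\cdot(u-\tilde u).$$
The gap is nonnegative, additive over products of sets, and Lipschitz in $(u,g)$ on bounded sets.

*Smooth* means that derivatives of every order exist and are bounded near the set considered. We write $[s]_a^b$ for a fixed smooth nondecreasing function equal to $0$ for $s\le a$ and to $1$ for $s\ge b$.

A *frame* is a sequence $e_0,e_1,\dots\in H$ of functions with values $\pm1$ such that $|e_j\cdot e_l|\le1/25$ for $j\ne l$. The Rademacher functions form a frame, and other frames are needed only in Section 5. All constants below are independent of the frame. Put
$$Q=\{x\in H:\|x\|\le1,\ \|x\|_\infty\le2\},\qquad C=Q\times[0,1]\times[0,6].$$

**Lemma 1.** *There is $\delta_0\in(0,1/6)$ with the following property. Each frame determines smooth functions $\Phi(x,y,w)$ and $\omega(x,y,w)\ge0$ on $C$, with $\nabla_x\Phi$ bounded in the supremum norm. Whenever*
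$$\operatorname{gap}_{Q\times[0,1]}\big((x,y),\nabla_{x,y}\Phi(x,y,w)\big)\le\delta_0, \tag{8}$$
*the following hold:*

*(a) either $\omega=0$ or $\omega\ge1$;*

*(b) $\omega\ge1$ if $w\le1/3$, and $\omega=0$ if $w\ge17/3$.*

*In addition, at every point of $C$:*

*(c) if $x\cdot e_l\le1/2$ for all $l>j$, then near that point $\Phi$ and $\omega$ are functions of $\|x\|^2,y,w$ and $x\cdot e_0,\dots,x\cdot e_{j+1}$. These functions are determined by $e_0,\dots,e_{j+1}$.*

The proof is in Appendix A. Its idea is an infinite cancellation of Eilenberg–Mazur type. At $w=0$, the function $\Phi$ has a single well, at $e_0$. As $w$ grows, a well and a saddle appear in each direction $e_1,e_2,\dots$. A barrier in $y$ separates the wells from the saddles, and every well moves from $e_j$ to $e_{j+1}$. Each well then cancels with the saddle it finds there. The original well has been absorbed, and the final minimizer lies on a different branch of stationary points. The function $\omega$ marks the first branch.

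Define $\Gamma=(\nabla_x\Phi,\ \partial_y\Phi,\ \frac12-\omega)$. Then
$$\operatorname{gap}_C(u,\Gamma(u))>\delta_0\qquad\text{for all }u\in C. \tag{9}$$
Suppose otherwise, so that (8) holds. If $\omega\ge1$, the gap in $w$ is at least $(6-w)/2$, so $w>17/3$. If $\omega=0$, that gap is $w/2$, so $w<1/3$. Both cases contradict (b).

The field $\Gamma$ differs from a gradient in just one scalar coordinate. We can therefore convert it to a min-max problem with one copy of a device due to Bernasconi and Castiglioni [11], at a loss that does not depend on the dimension. The device combines imitation terms, which go back to [15], with a grid of quadratic penalties.

**Theorem 2.** *There are bounded closed convex sets $C_+,C_-$ in Hilbert spaces, a smooth function $\mathcal L$ and a constant $\epsilon_1>0$ such that, for all $(r,s)\in C_+\times C_-$,*
$$\operatorname{gap}_{C_+}(r,\nabla_r\mathcal L)+\operatorname{gap}_{C_-}(s,-\nabla_s\mathcal L)\ge\epsilon_1. \tag{10}$$

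**Proof.** The squared diameter of $C$ is at most $41$. Let $K_1=7(1+\sup_C\|D\Gamma\|)$, and fix an integer $m\ge43(2K_1/\delta_0)^2$. Let $n$ be a large integer, and put $\eta=n^{-1/2}$.

The minimizing player chooses $r=(x,y,r_{-n},\dots,r_n)$ in $C_+=Q\times[0,1]\times C^{2n+1}$. The maximizing player chooses $s=(s_{-n},\dots,s_n)$ in $C_-=C^{2n+1}$. Set
$$\Delta_l=r_l-s_l,\qquad D=\sum_l\|\Delta_l\|^2,\qquad w=6[D]_{42}^{43},\qquad Z=\sum_l\Gamma(r_l)\cdot\Delta_l,$$
and define
$$\mathcal L=\Phi(x,y,w)+\eta\,\omega(x,y,w)\,Z+\sum_l\frac{l\eta}{2m}\|\Delta_l\|^2 .$$
With $\kappa_l=2(\partial_w\Phi+\eta Z\,\partial_w\omega)\frac{dw}{dD}+\frac{l\eta}m$, we have
$$\begin{aligned}\nabla_{r_l}\mathcal L&=\eta\omega\big(\Gamma(r_l)+D\Gamma(r_l)^*\Delta_l\big)+\kappa_l\Delta_l,\\-\nabla_{s_l}\mathcal L&=\eta\omega\,\Gamma(r_l)+\kappa_l\Delta_l.\end{aligned} \tag{11}$$

Suppose the left side of (10) is at most $\epsilon$, where $\epsilon$ is small in terms of $n$. If $\kappa_l\ge0$, test the deviation from $r_l$ to $s_l$. If $\kappa_l<0$, test the deviation from $s_l$ to $r_l$. Either way,
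$$|\kappa_l|\,\|\Delta_l\|^2\le O(\eta\omega\|\Delta_l\|)+\epsilon,$$
with a constant independent of $n$.

The $\kappa_l$ form an arithmetic progression with step $\eta/m$. Hence all but at most one satisfy $|\kappa_l|\ge\eta/(2m)$. For those indices,
$$\|\Delta_l\|\le O(\eta\omega/|\kappa_l|)+\sqrt{2m\epsilon/\eta}.$$
Summing over them, and taking $\epsilon$ small, gives
$${\sum_l}'\,\|\Delta_l\|\le O(\omega\,m\log n)+1. \tag{12}$$

It follows that $\eta|Z|=O(mn^{-1/2}\log n)$. For large $n$, (8) therefore holds, and $\kappa_0=O(1)$. The progression extends a distance $\sqrt n/m$ on each side of $\kappa_0$. So for large $n$, at least $m$ indices satisfy $|\kappa_l|\le\eta$.

If $\omega=0$, then (12) gives $D\le42$. Thus $w=0$, contradicting Lemma 1(b).

Otherwise $\omega\ge1$. For each index with $|\kappa_l|\le\eta$, divide the first line of (11) by $\eta\omega$ and apply (9). This gives $\delta_0\le\epsilon/\eta+K_1\|\Delta_l\|$, so $\|\Delta_l\|\ge\delta_0/(2K_1)$. Hence $D\ge43$ and $w=6$, again contradicting Lemma 1(b). ∎

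Populations can interact only through prices, so we need a version in which the interaction is bilinear. Give the minimizing player a copy $s'$ of $s$. It ranges over the set $C'$ where every coordinate has supremum norm at most $7$.

**Lemma 2.** *There are $K,\epsilon_2>0$ such that, at every $(r,s',s)\in C_+\times C'\times C_-$, the field*
$$\big(\nabla_r\mathcal L(r,s'),\ \ \nabla_s\mathcal L(r,s')+K(s'-s),\ \ K(s'-s)\big) \tag{13}$$
*has gap at least $\epsilon_2$.*

The proof is in Appendix B.

### 4.2 Networks Generated by the Coupling

Consider finitely many *nodes* $v$, each owned by a population $\pi(v)$. A real matrix $M$ on the nodes is *realizable* if it is a finite sum
$$M_{vv'}=\sum_l\xi_{lv}^T\,A^l_{\pi(v)\pi(v')}\,\xi_{lv'},\qquad A^l\in\mathcal J,\quad\xi_{lv}\in\mathbb R^{n_{\pi(v)}}. \tag{14}$$

Split the nodes into *main* nodes (block 1) and *auxiliary* nodes (block 2, possibly empty). Let $P$ be a positive diagonal matrix such that $\hat M=M_{22}+P$ satisfies the P-matrix condition
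$$\max_v\zeta_v(\hat M\zeta)_v>0\qquad\text{for all }\zeta\ne0. \tag{15}$$
We then call $M_{11}-M_{12}\hat M^{-1}M_{21}$ an *effective* matrix.

Effective matrices are closed under addition, by using disjoint auxiliary nodes. They are also closed under $M\mapsto E^TME$ whenever $E$ links only nodes with the same owner. A population is *active* if the $1\times1$ matrix $(-1)$, on a node that it owns, is effective.

**Lemma 3.** *Suppose some component has neither type. Then there are active populations $i_+$ and $i_-$, possibly equal, with the following property. Some effective $2\times2$ matrix, on one node of $i_+$ and one of $i_-$, has nonzero off-diagonal entries of opposite signs.*

The proof is in Appendix C.

### 4.3 Proof of Theorem 1

By Proposition 1, it remains to prove the last assertion. Assume that (i) fails.

*Step 1: the main nodes.* Give $i_+$ one node for each coordinate of $(r,s')$, and give $i_-$ one node for each coordinate of $s$. Place a rescaled copy of the matrix of Lemma 3 on each matching pair of coordinates of $s'$ and $s$. Its off-diagonal entries can be made $-K$ and $\varrho K$, for some $\varrho>0$.

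Both owners are active, so we can lower every diagonal entry to $-\Lambda$, for any large $\Lambda$. Call the resulting effective matrix $M^e$. Assign to $i_+$ and $i_-$ the costs
$$\mathcal L(r,s')+\frac K2\|s'\|^2+\frac\Lambda2\|(r,s')\|^2\qquad\text{and}\qquad\frac{\Lambda-\varrho K}2\|s\|^2, \tag{16}$$
with the constraint sets of Lemma 2. Choose $\Lambda$ so that both costs are strongly convex and $\Lambda\ge20\operatorname{Lip}(\mathcal L)$.

Write $u^{(1)}=(r,s',s)$. The cost gradient plus $M^eu^{(1)}$ is the field (13), with its last entry multiplied by $\varrho$. Its gap is at least $\min(1,\varrho)\epsilon_2$.

*Step 2: the auxiliary nodes.* Let $M$ and $P$ represent $M^e$. Give each auxiliary node a variable $u_v\in H$, the cost $\frac12P_{vv}\|u_v\|^2$, and a bound on $\|u_v\|_\infty$. Take this bound so large that $u^*=-\hat M^{-1}M_{21}u^{(1)}$ is always feasible.

Let $W$ be the sum of all costs. Let $u^{(2)}$ collect the auxiliary variables, and put $\zeta=u^{(2)}-u^*$. The auxiliary part of $\nabla W+Mu$ is $\hat M\zeta$. Node $v$ can switch to $u_v^*$ at the times when $\zeta_v(\hat M\zeta)_v>0$. By (15) and compactness of the unit sphere, the auxiliary gaps therefore sum to at least a fixed positive multiple of $\|\zeta\|^2$.

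The main part of $\nabla W+Mu$ differs from the field of Step 1 by $M_{12}\zeta$. Consequently there is $\epsilon_3>0$ such that
$$\operatorname{gap}(u,\nabla W(u)+Mu)\ge\epsilon_3\qquad\text{for all feasible }u. \tag{17}$$
Let $u_i$ collect the variables owned by population $i$. The feasible set is a product of sets $\mathcal U_i$, and $W=\sum_iW_i(u_i)$. A population without nodes has a single control.

*Step 3: the game.* Write $M$ as in (14), with $A^l=D_zf(t_l,z_l)$. Choose disjoint intervals $I_l\subset[0,T]$ of length $\ell$ that shrink to $t_l$ as $\ell\to0$. Let $\chi_l:I_l\to[0,1]$ be affine bijections. On $I_l$, set
$$b(t)=z_l,\qquad(B_iu_i)(t)=\delta\sum_{v:\,\pi(v)=i}\xi_{lv}\,u_v(\chi_l(t)),$$
and set both to zero elsewhere. Define
$$V_i(u_i)=\delta^2\ell\,W_i(u_i)-F_i(b)\cdot B_iu_i .$$
The controls are uniformly bounded and $D_zf$ is continuous. Hence
$$\big(\nabla V_i(u_i)+B_i^*F_i(x)\big)_i=\delta^2\ell\,\big(\nabla W(u)+Mu+o(1)\big) \tag{18}$$
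as $\delta,\ell\to0$, uniformly in $u$. Fix $\delta$ and $\ell$ so that the error changes the gap in (17) by at most $\epsilon_3/2$.

At every profile, some population now has a gap of at least $\delta^2\ell\epsilon_3/(2k)$. Its cost has a Lipschitz gradient. A fixed small step toward a control that nearly attains the gap therefore lowers its cost, at the given price, by more than some fixed $\epsilon_0>0$. ∎

**Remark 2.** These agents have noncompact sets of trajectories, and their costs and constraints link different times. Theorem 1 does not exclude further solvable couplings for narrower classes of agents. In particular, compact control sets restore existence through a fixed point theorem. The next section shows what remains of the obstruction in that case.

## 5 Implications on Finite Games and Computation

### 5.1 Existence of $\epsilon$-Nash Equilibria

Suppose each population has $N$ agents with deterministic dynamics. An agent of population $i$ with state $x^a$ pays its own cost plus $F_i(x)\cdot x^a$, and accounts for its effect on the means $x$.

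**Corollary 1.** *If (i) holds, every such game with $R$-bounded agents has an $O(1/N)$-Nash equilibrium. If (i) fails, consider the game with $N$ copies of each agent from Theorem 1. For large $N$ it has no $(\epsilon_0/2)$-Nash equilibrium, even in mixed strategies.*

**Proof.** One agent changes the prices by $O(1/N)$. At an $N^{-2}$-equilibrium of the stacked populations, every agent has regret at most $1/N$. This proves the first claim.

For the second, independent randomization gives $\mathbb E\|x-\mathbb Ex\|=O(N^{-1/2})$. Replacing the prices by $F_i(\mathbb Ex)$ thus changes expected costs by $O(N^{-1/2})$, both before and after a deviation. By Jensen's inequality, the expected average controls of an $(\epsilon_0/2)$-Nash equilibrium would form an $\epsilon_0$-equilibrium. ∎

### 5.2 Computation of the Mean-Field Equilibrium

**Theorem 3.** *If (i) fails, there are $\epsilon_0,R>0$ with the following property. For every large $d$ there is a distribution over $R$-bounded populations whose controls have dimension $O(d)$. Under it, any randomized protocol with at most $e^{d/5000}-2$ queries finds an $\epsilon_0$-equilibrium with probability $o(1)$ as $d\to\infty$.*

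The proof hides a long path of nearly orthogonal vectors and reveals one per query, following the approach of [8], [9], [16].

**Proof.** Let $H_d\subset H$ consist of the step functions on $d$ equal intervals, and put $J=\lfloor e^{d/5000}\rfloor$. Draw $e_0,\dots,e_J\in H_d$ with independent uniform signs. Continue the sequence with fixed orthonormal sign functions orthogonal to $H_d$. For fixed $x\in H_d$ with $\|x\|\le1$, and $j\le J$, Hoeffding's inequality gives
$$\mathbb P(x\cdot e_j>a)\le e^{-da^2/2}. \tag{19}$$
So the sequence is a frame with probability $1-o(1)$. On that event, use the populations of Section 4.3 with all coordinates restricted to $H_d$.

The frame enters only through $\mathcal L$. It is evaluated against $2n+2$ coordinates of $r$, namely $x$ and the first coordinate of each $r_l$. Call a point *$j$-blind* if each of these has inner product at most $0.4$ with every $e_l$, $l>j$.

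A $(J-1)$-blind profile is not an $\epsilon_0$-equilibrium. Indeed, by Lemma 1(c), the field $\nabla W+Mu$ there has all its coordinates in $H_d$. Orthogonal projection onto $H_d$ maps each constraint set into itself. The restricted gap thus equals the gap in (17), and Step 3 applies unchanged.

For a query to $i_+$, define its *reference point* as the answer obtained when $\mathcal L$ is deleted from (16). This point depends only on the query. By strong convexity, the $(r,s')$-part of the true answer lies within $2\operatorname{Lip}(\mathcal L)/\Lambda\le0.1$ of it. If the reference point is $(j-1)$-blind, Lemma 1(c) shows that the cost on that neighborhood is determined by $e_0,\dots,e_j$. The same is then true of the answer. Queries to other populations do not involve the frame.

Now simulate the protocol, answering query $j$ from $e_0,\dots,e_j$ continued by sign functions orthogonal to $H_d$. If this is not a frame, answer arbitrarily. The $j$th reference point in the simulation is independent of $e_j,\dots,e_J$. The output after $J-1$ queries is independent of $e_J$.

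By (19), outside an event of probability at most $(2n+2)J^2e^{-0.08d}$, the $j$th reference point is $(j-1)$-blind for every $j$, and the output is $(J-1)$-blind. By induction, the simulation then agrees with the true run, and the protocol fails. ∎

**Corollary 2.** *There is an absolute constant $\epsilon>0$ with the following property. Consider min-max problems on a product of known convex subsets of the Euclidean unit ball of $\mathbb R^d$, where the objective and its gradient are $1$-Lipschitz. Finding a point where the sum of gaps in (10) is at most $\epsilon$ requires $e^{\Omega(d)}$ value and gradient queries at feasible points, even with randomization.*

**Proof.** Restrict the problem of Theorem 2 to $H_d$. Repeat the preceding proof, with each queried point as its own reference point. Then rescale the variables, the objective and $d$ by absolute constants. ∎

## 6 Case Studies

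### 6.1 Example: Heterogeneous Discount Rates

Consider (1), where $h$ is nonconstant with a bounded continuous derivative. Let $h^+$ and $h^-$ be the suprema of the positive and negative parts of $h'$, and put
$$\Theta=\Big(\sum_i\mu_ie^{\rho_iT/2}\Big)^{1/2}\Big(\sum_i\mu_ie^{-\rho_iT/2}\Big)^{1/2}.$$

**Proposition 2.** *The game (1) has $\epsilon$-equilibria for all $\epsilon>0$ and all populations if and only if either all the rates $\rho_i$ are equal, or*
$$h^+(\Theta-1)\le2\sigma\qquad\text{and}\qquad h^-(\Theta+1)\le2\sigma. \tag{20}$$

**Proof.** Linearize the quadratic term of (1) at the current state. This gives the coupling
$$f_i=e^{-\rho_it}\Big(\sigma z_i+h\big(\textstyle\sum_j\mu_jz_j\big)\Big).$$
Linearization can only increase regret. Conversely, a regret $\epsilon$ becomes at most $O(\sqrt\epsilon)$, as one sees by moving a fraction $\sqrt\epsilon$ toward any alternative. So it suffices to decide whether $f$ is solvable.

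There is one component. Condition (4) reads $c_i\mu_je^{-\rho_it}=c_j\mu_ie^{-\rho_jt}$ for all $t$. Hence type (W) holds exactly when the rates are equal, with $c_i=\mu_i$.

Suppose the rates are not all equal. For positive weights, put $p_i(t)=(c_ie^{-\rho_it})^{1/2}$, $q_i=\mu_i/p_i$ and $\zeta_i=p_i\xi_i$. The form in (3) becomes $\sigma\|\zeta\|^2+h'\,(p\cdot\zeta)(q\cdot\zeta)$. Since $p\cdot q=1$, the extreme values of $(p\cdot\zeta)(q\cdot\zeta)$ on the unit sphere are $(1\pm\|p\|\|q\|)/2$.

It remains to show that $\min_c\max_t\|p(t)\|\|q(t)\|=\Theta$. By the Cauchy–Schwarz inequality,
$$\|p(0)\|\|q(T)\|\,\|p(T)\|\|q(0)\|\ge\big(p(0)\cdot q(T)\big)\big(p(T)\cdot q(0)\big)=\Theta^2 ,$$
which gives the lower bound. For $c_i=\mu_ie^{\rho_iT/2}$,
$$\|p(t)\|^2\|q(t)\|^2=\sum_{i,j}\mu_i\mu_j\cosh\big((\rho_i-\rho_j)(t-T/2)\big)\le\Theta^2 .$$
Thus type (M) is equivalent to (20), and Theorem 1 applies. ∎

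For two equal shares and $h(z)=\gamma z$ with $\gamma>0$, the criterion is
$$\gamma\sinh^2\big((\rho_1-\rho_2)T/8\big)\le\sigma .$$
The charging example of [5] has $\sigma\ll\gamma$. In that regime the tolerated value of $|\rho_1-\rho_2|T$ is about $8\sqrt{\sigma/\gamma}$. If $\sigma=0$, any difference between the rates destroys solvability.

### 6.2 Example: Pursuit and Herding

**Proposition 3.** *The coupling (2) fails to be solvable exactly when $a_{12}a_{21}<0$, $a_{11}<0$ and $a_{22}<0$.*

**Proof.** If $a_{12}a_{21}=0$, each component is a single scalar population and has type (W). If $a_{12}a_{21}>0$, positive weights satisfy (4). If $a_{12}a_{21}<0$, the weights in (4) have opposite signs, so type (W) holds exactly when $a_{11}\ge0$ or $a_{22}\ge0$. Type (M) requires both inequalities. ∎

## 7 Conclusion

We classified the pointwise couplings for which a multi-population mean-field game can be solved for all convex agents. On each component, either weighted monotonicity or the welfare problem (6) is necessary, and the same condition governs existence and query complexity. Couplings with memory and restricted classes of agents, such as controlled diffusions of fixed dimension, are not covered and remain to be classified.

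## Appendix

### A: Proof of Lemma 1

*Construction.* For $\theta\in[0,1]$, let $e_j^\theta$ be the unit vector in the direction $(1-\theta)e_j+\theta e_{j+1}$. Before normalization, these vectors have squared norms at least $0.48$ and pairwise inner products at most $0.29$. Hence $e_j^\theta\in Q$, and $e_j^\theta\cdot e_l^\theta<0.61$ for $j\ne l$. Bounding the norm of a sum of two vectors shows that, for $\|x\|<1.001$,
$$\text{at most one }j\text{ has }x\cdot e_j^\theta>0.899,\quad\text{and at most one has }x\cdot e_j>0.73. \tag{21}$$

Let $\beta(s)=\int_0^s[s']_{0.9}^{0.95}\,ds'$. Then $\beta(1)\le0.1$, and $\beta'=1$ on $[0.95,\infty)$. Put $\tau_l=[w]_{l-2/3}^{l-1/3}$ for $l=1,\dots,6$, and set
$$\alpha=\tau_2-\tau_6,\qquad\lambda=\tau_3-\tau_5,\qquad\theta=\tau_4 .$$
Define
$$\begin{aligned}H_0&=(1-\theta)\beta(x\cdot e_0)+\alpha\sum_{j\ge1}\beta(x\cdot e_j),\\H_1&=(1-\tau_6)\beta(x\cdot e_0^\theta)+\alpha\sum_{j\ge1}\beta(x\cdot e_j^\theta),\\\Phi&=\tfrac12\|x\|^2-(1-\tau_1)\,x\cdot e_0-(1-y)H_0-2yH_1+\beta(0.975)\,y+\lambda y(1-y).\end{aligned}$$
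With $p=\sup_{j\ge1}x\cdot e_j$ and $q=\sup_{j\ge0}x\cdot e_j^\theta$, let $\omega=\omega_1+\omega_2+\omega_3$, where
$$\begin{aligned}\omega_1&=[q]_{0.96}^{0.98}\,[y]_{0.7}^{0.8},\\\omega_2&=[p]_{0.8}^{0.9}\big(1-[p]_{0.96}^{0.98}\big)\big(1-[y]_{0.2}^{0.3}\big),\\\omega_3&=[p]_{0.8}^{0.9}\big(1-[\lambda]_0^{0.01}\big).\end{aligned}$$

By (21), at most one index matters locally in each sum and each supremum. This gives smoothness and the stated bounds. If $x\cdot e_l\le1/2$ for all $l>j$, then $x\cdot e_l^\theta<0.73$ for all $l>j$. These indices then contribute nothing near the point, which proves (c).

*Consequences of (8).* Write $\approx$ for equality up to an error that tends to zero uniformly with $\delta_0$. Put
$$g=x-\nabla_x\Phi=(1-\tau_1)e_0+(1-y)\nabla H_0+2y\nabla H_1 ,$$
and note that
$$\partial_y\Phi=\beta(0.975)+H_0-2H_1+\lambda(1-2y).$$
We use three facts.

1. If $g\approx g'\in Q$, then $x\approx g'$. This follows by testing (8) with $g'$.
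2. If $g\approx\rho e$, where $\rho\ge1$ and $e\in Q$ is a unit vector, then $x\approx e$. Indeed, $(x-\rho e)\cdot(x-e)=\|x-e\|^2+(\rho-1)(1-x\cdot e)$, and the last term is nonnegative.
3. If $\partial_y\Phi\ge0.01$, then $y\approx0$. If $\partial_y\Phi\le-0.01$, then $y\approx1$.

*Case 1: $3\le w\le4$.* Here $\tau_1=\alpha=\lambda=1$ and $\tau_6=0$. Thus $\omega_3=0$ and $|\partial_y\Phi-(1-2y)|\le0.2$. If $0.3<y<0.7$, then $\omega=0$. Otherwise fact 3 gives $y\approx1$ or $y\approx0$.

Suppose $y\approx1$, so that $\omega=\omega_1$. If $q<0.95$, then $\omega=0$. If $q\ge0.95$, then $g\approx2e_j^\theta$ for some $j$, so $q\approx1$ and $\omega=1$.

Suppose $y\approx0$, so that $\omega=\omega_2$ and $g\approx\nabla H_0$. If $0.8<p\le0.9$, then (21) gives $\nabla H_0=0$ and $x\approx0$, which is impossible. If $p\ge0.95$, then $g\approx e_j$ for some $j\ge1$, so $p\approx1$. In all possible cases, $\omega_2\in\{0,1\}$.

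*The other values of $w$.* Here $H_0=H_1$, so
$$g=(1-\tau_1)e_0+(1+y)\nabla H_0,\qquad\partial_y\Phi=\beta(0.975)-H_0+\lambda(1-2y).$$
We have $q=\max(p,x\cdot e_0)$ for $w\le3$, and $q=p$ for $w\ge4$. The range $0.8<p\le0.9$ is again impossible, since it forces $x\approx(1-\tau_1)e_0$.

*Case 2: $w\in[2,3]\cup[4,5]$.* Here $\tau_1=\alpha=1$ and $H_0=\beta(q)$.

Suppose $q\ge0.95$. Fact 2 gives $x\approx e_j$ for the maximizing vector, so $q\approx1$ and $\omega_2=0$. Also $\partial_y\Phi\approx-0.025+\lambda(1-2y)$. If $y\ge1/2$ or $\lambda\le0.01$, then $y\approx1$ and $\omega_1=1$. Otherwise $\omega=0$.

Suppose $q<0.95$, so that $\omega_1=0$. If $p\le0.8$, then $\omega=0$. If not, then $0.9<p<0.95$ and $\partial_y\Phi\ge0.025+\lambda(1-2y)$. If $y\le1/2$ or $\lambda\le0.01$, then $y\approx0$ and $\omega_2=1$. Otherwise $\omega=0$.

*Case 3: $w\in[0,2]\cup[5,6]$.* Here $\lambda=0$. If $p>0.9$, then $\omega_3=1$. Otherwise $p\le0.8$ and $\omega=\omega_1$, which vanishes when $q<0.95$. If instead $q\ge0.95$, then $w\le2$ and $q=x\cdot e_0$. Fact 2 gives $x\approx e_0$. Hence $\partial_y\Phi\approx-0.025$, so $y\approx1$ and $\omega=1$.

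This proves (a) for small $\delta_0$. If $w\le1/3$, then $g=\rho e_0$ with $\rho\ge1$. So $x\approx e_0$, and the last part of Case 3 gives $\omega=1$. If $w\ge17/3$, then $g=0$, so $x\approx0$ and $\omega=0$. This proves (b). ∎

### B: Proof of Lemma 2

The formula for $\mathcal L$ is smooth on $C_+\times C'$. By (11), $\nabla_s\mathcal L$ is bounded there in the supremum norm. Take $K$ larger than this bound.

Suppose (13) has gap at most $\epsilon$, and let $g'$ be its middle entry. The point $s'-g'/K=s-\nabla_s\mathcal L(r,s')/K$ lies in $C'$. Testing with it gives $\|g'\|^2\le K\epsilon$. Moreover,
$$K(s'-s)=g'-\nabla_s\mathcal L(r,s'),$$
so $\|s'-s\|=O\big((1+\|g'\|)/K\big)$. The left side of (10) at $(r,s)$ is therefore at most $\epsilon+O(1/K+\sqrt{K\epsilon})$. Choosing first $K$ large and then $\epsilon$ small contradicts Theorem 2. ∎

### C: Proof of Lemma 3

Let $S$ be a component of neither type.

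*Finding active populations.* Suppose $M$ is realizable and some $\zeta\ne0$ satisfies
$$\zeta_v(M\zeta)_v<0\qquad\text{for every }v\text{ in the support of }\zeta. \tag{22}$$
We claim that the owner of some node of $M$ is active.

Choose such a $\zeta$ with minimal support, and discard the other nodes. Make one remaining node $v_0$ main and the rest auxiliary, with $P_{vv}=-(M\zeta)_v/\zeta_v>0$. By minimality, every nonzero auxiliary vector $\zeta'$ has a coordinate with $\zeta'_v\ne0$ and $\zeta'_v(M_{22}\zeta')_v\ge0$. This gives (15). By the choice of $P$, the auxiliary part of $\zeta$ is $-\hat M^{-1}M_{21}\zeta_{v_0}$. The effective number is therefore $(M\zeta)_{v_0}/\zeta_{v_0}<0$, and rescaling proves the claim.

*Chains.* A *link* from $i$ to $j$, where $i=j$ is allowed, consists of $A\in\mathcal J$ and vectors $\xi\in\mathbb R^{n_i}$, $\xi'\in\mathbb R^{n_j}$. It gives a realizable $2\times2$ matrix. Its off-diagonal entries are the forward gain $\xi^TA_{ij}\xi'$ and the backward gain $\xi'^TA_{ji}\xi$.

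A *chain* is a sequence of $l$ consecutive links, placed on $l+1$ distinct nodes. Let $\Pi^\to$ and $\Pi^\leftarrow$ be the products of its forward and backward gains. The sum of the link matrices is tridiagonal. Make the interior nodes auxiliary, with $P$ a large multiple of the identity. By the cofactor formula, the effective matrix on the two ends has off-diagonal entries
$$\frac{(-1)^{l-1}\,\Pi^\to}{\det\hat M}\qquad\text{and}\qquad\frac{(-1)^{l-1}\,\Pi^\leftarrow}{\det\hat M}. \tag{23}$$
Empty products and determinants equal $1$. Any two populations of $S$ are joined by a chain with $\Pi^\to\ne0$.

*Case 1: some nonzero weights satisfy (4).* Then (5) fails for both $c$ and $-c$. For each of the two sign classes, there is thus a realizable matrix $M=(\xi_i^TA_{ij}\xi_j)$ on that class such that $\operatorname{diag}(|c_i|)M$ is symmetric and has a negative eigenvalue. A corresponding eigenvector satisfies (22). So each class contains an active population; call these $i_+$ and $i_-$.

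Join them by a chain with $\Pi^\to\ne0$. By (4), $c_{i_+}\Pi^\to=c_{i_-}\Pi^\leftarrow$. Hence the entries (23) have opposite signs.

*Case 2: no nonzero weights satisfy (4).* We first use a separation argument familiar from diagonal stability [17]. Consider the convex cone in $\mathbb R^S$ generated by the vectors $\big(\sum_{j\in S}\xi_i^TA_{ij}\xi_j\big)_{i\in S}$.

Suppose this cone misses the open negative orthant. Then (3) holds for some $c\ge0$ with $c\ne0$. If $c_i>0=c_j$, the form in (3) is affine in $\xi_j$, which forces $A_{ij}=0$ for all $A$. Strong connectivity then makes every $c_i$ positive, so $S$ has type (M), a contradiction. Hence some realizable matrix on $S$ has negative row sums. The all-ones vector satisfies (22), so some $i_0\in S$ is active.

Next, some chain from $i_0$ to itself has $\Pi^\to\ne\Pi^\leftarrow$. We argue as for Kolmogorov's reversibility criterion. Suppose equality holds for all such chains. For each $i\in S$, choose chains $a_i$ from $i_0$ to $i$ and $a_i'$ from $i$ to $i_0$ with nonzero forward products. Equality for the closed chain $a_ia_i'$ shows that the backward products are nonzero, and that
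$$c_i:=\frac{\Pi^\to(a_i)}{\Pi^\leftarrow(a_i)}=\frac{\Pi^\leftarrow(a_i')}{\Pi^\to(a_i')}.$$
Now insert an arbitrary link from $i$ to $j$ between $a_i$ and $a_j'$. Equality for this closed chain gives $c_i\,\xi^TA_{ij}\xi'=c_j\,\xi'^TA_{ji}\xi$. This is (4), a contradiction.

By (23), there is a nonsymmetric effective matrix on two nodes of $i_0$. Since $i_0$ is active, the matrix $-\zeta\zeta^T$ on these nodes is effective for every $\zeta\in\mathbb R^2$. Adding such a matrix shifts both off-diagonal entries by any common amount. Choose the shift that makes their sum zero, and take $i_+=i_-=i_0$. ∎

## References

[1] J.-M. Lasry and P.-L. Lions. Mean field games. *Japanese Journal of Mathematics*, 2, 2007.

[2] M. Huang, P. E. Caines, and R. P. Malhamé. Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized ε-Nash equilibria. *IEEE Transactions on Automatic Control*, 52, 2007.

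[3] P. J. Graber. Remarks on potential mean field games. arXiv:2405.15921.

[4] M. Laurière et al. Learning in mean field games: a survey. arXiv:2205.12944.

[5] S. Li, W. Zhang, and L. Zhao. Connections between mean-field game and social welfare optimization. arXiv:1703.10211.

[6] B. Yardim, A. Goldman, and N. He. When is mean-field reinforcement learning tractable and relevant? *AAMAS*, 2024. arXiv:2402.05757.

[7] P. K. Lin and Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. *Proceedings of the AMS*, 93, 1985.

[8] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5, 1989.

[9] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.

[10] E. Ernst and M. Théra. A converse to the Lions–Stampacchia theorem. *ESAIM: Control, Optimisation and Calculus of Variations*, 15:810–817, 2009.

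[11] M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665.

[12] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806.

[13] J. B. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 33, 1965.

[14] M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, and M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*, 2019.

[15] C. Daskalakis, S. Skoulakis, and M. Zampetakis. The complexity of constrained min-max optimization. *STOC*, 2021.

[16] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

[17] G. P. Barker, A. Berman, and R. J. Plemmons. Positive diagonal solutions to the Lyapunov equations. *Linear and Multilinear Algebra*, 5, 1978.
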